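# Speculative SCOPE for distributed sparse learning: Every data partition admits $\tilde O(\sqrt d)$ rounds with nearly linear communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models on high-dimensional sparse data are often trained on a cluster, where communication is the main cost. Proximal SCOPE needs only logarithmically many gradient exchanges, but it requires smoothness, strong convexity and a good data partition. We propose *speculative SCOPE* (sSCOPE), which requires none of them. Suppose there are $d$ features and each instance has at most $s$ nonzeros. For any convex Lipschitz losses, any number of workers and any partition, sSCOPE finds an $\epsilon$-optimal solution with **$\tilde O(\sqrt d)$ rounds and, simultaneously, $\tilde O(ds)$ bits per worker in total**. The sample size and the accuracy enter only through logarithms. Earlier interior point protocols need $d^{3/2}$ bits to reach this number of rounds. When $s$ is polylogarithmic, our bit count is nearly optimal even on the best partitions. As a corollary, minimum cut, minimum-cost flow and bipartite matching on $d$ vertices can be solved with $\tilde O(\sqrt d)$ rounds and $\tilde O(d)$ bits per party.

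## 1 Introduction

Training a linear model means solving

$$\min_{\mathbf w\in\mathcal W}\ P(\mathbf w)=\frac1n\sum_{i=1}^n h_i(\mathbf x_i^T\mathbf w)+R(\mathbf w),\tag{1}$$

where $\mathbf x_i\in\mathbb R^d$ is an instance, $h_i$ is its convex loss, and $R$ is a separable regularizer such as $L_1$ or the elastic net. Lasso, logistic regression, support vector machines and quantile regression all have this form. We consider instances with at most $s$ nonzeros, divided among $p$ workers.

Zhao, Zhang, Li and Li [1] proposed proximal SCOPE (pSCOPE) for this setting. They measure a partition by its *local-global gap*. If the local losses are smooth and strongly convex and this gap is small, $O(\log(1/\epsilon))$ exchanges of $d$-dimensional vectors suffice. They also use the sparsity of the instances, but only to save computation. This suggests a question: can sparse instances take the place of a good partition, without a large number of rounds?

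The first family of methods for general partitions is first-order. Accelerated gradient descent takes $\tilde O(\sqrt\kappa)$ gradient exchanges, where $\kappa$ is the condition number, and this is optimal in high dimension under a span assumption [2]. A random partition helps [3], but the dependence on $\kappa$ remains polynomial.

The second family uses cutting planes. For general convex losses it takes $\tilde O(d)$ rounds and $\tilde O(d^2)$ bits per worker [4]. For bipartite matching the cuts are sparse, and Blikstad et al. [5] obtain $\tilde O(d)$ bits with $\tilde O(d)$ rounds; see also [6]. They ask whether the number of rounds can be reduced, and whether maximum flow can be handled.

The third family distributes the $\tilde O(\sqrt d)$-iteration interior point methods that originate with Lee and Sidford [7]. Ghadiri et al. [8] solve well-conditioned linear programs with $\tilde O(pd^{3/2}+d^2)$ bits in total. For two parties, Gholizadeh and Jiang [9] obtain $\tilde O(d^{3/2}s)$ bits for sparse linear programs with two-sided constraints. Both [9] and [10] obtain $\tilde O(d^{3/2})$ bits for minimum-cost flow. These methods send a dense vector in every iteration.

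Our contributions are the following.

- For every partition, sSCOPE solves (1) with $\tilde O(\sqrt d)$ rounds and $\tilde O(ds)$ bits per worker (Theorem 2). Like pSCOPE, it exchanges only logarithmically many dense vectors.
- We construct a sequential process that samples $\tilde O(d)$ loss terms, and prove that its sampling probabilities change substantially only $\tilde O(\sqrt d)$ times. The workers can therefore send terms in advance and simulate the process exactly.
- We obtain the same bounds for cuts, flows and bipartite matching (Corollary 1). This answers the flow question of [5] and reduces their number of rounds quadratically, using randomness.

| Method | Scope | Rounds | Bits per worker |
|---|---|---|---|
| pSCOPE [1] | good partition, smooth, strongly convex | $\tilde O(1)$ | $\tilde O(d)$ |
| Accelerated gradient | smooth, strongly convex | $\tilde O(\sqrt\kappa)$ | $\tilde O(d\sqrt\kappa)$ |
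| Cutting planes [4] | convex | $\tilde O(d)$ | $\tilde O(d^2)$ |
| Cutting planes [5] | bipartite matching | $\tilde O(d)$ | $\tilde O(d)$ |
| Interior point [9] | sparse linear programs, $p=2$ | $\tilde O(\sqrt d)$ | $\tilde O(d^{3/2}s)$ |
| **sSCOPE** | problem (1), every partition | $\tilde O(\sqrt d)$ | $\tilde O(ds)$ |

Several ingredients have earlier sources. The outer loop uses the gradient correction of SVRG [11] and pSCOPE. The inner process is mirror descent [12] with a growing regularizer, as in [13]. Sampling a square-root number of coordinates per step goes back to the stochastic central path method [14]. Our Cauchy–Schwarz bound on the length of the trajectory follows an idea from adaptive annealing [15]. Batched rejection sampling gives a quadratic saving in rounds for determinantal sampling in [16].

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. A *hinge* is the positive part of an affine function.

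**Assumption 1.** The domain is $\mathcal W=[-1,1]^d$. Each $\mathbf x_i\in[-1,1]^d$ has at most $s$ nonzeros, where $1\le s\le d$. Each $h_i$ is convex and $G$-Lipschitz on $[-s,s]$. The regularizer is $R(\mathbf w)=\sum_jR_j(w^{(j)})$, with each $R_j$ convex and $G$-Lipschitz on $[-1,1]$. Also $G\ge1$, $0<\epsilon\le1$ and $p\le n$.

Other ranges for the parameters or features reduce to this case by rescaling, which changes only $G$. Put

$$\Lambda=C_0\log(2ndG/\epsilon),$$

where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$. Constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

Each pair $(\mathbf x_i,h_i)$ is held by one worker, and the master holds $R$. All machines know $n,d,s,G,\epsilon$ and the local sample sizes, and they share a random string. In one *round*, the workers send messages to the master, which broadcasts a reply. As usual in communication complexity, messages are finite bit strings, and local computation is exact and free.

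**Lemma 1.** *Without communication, the machines can construct $Q_0(\mathbf w)=\sum_{j=1}^{N_0}f_j(\mathbf w)_+$ and a power of two $\epsilon_0\le1/4$ with the following properties, where $N=2N_0+1$.*

1. *$N_0$ and $1/\epsilon_0$ are polynomial in $n,d,G/\epsilon$.*
2. *Each $f_j$ is affine, is held by one machine, depends on at most $s$ coordinates, and has dyadic coefficients of $O(\Lambda)$ bits.*
3. *$\sum_j(\|\nabla f_j\|+|f_j(\mathbf 0)|)\le1/(2N)$.*
4. *$Q_0$ has a minimizer $\mathbf w^*$ over $\mathbb R^d$ with $\|\mathbf w^*\|\le1$. Rescaling and clipping any $\epsilon_0$-minimizer gives an $\epsilon$-optimal solution of (1).*

From now on $\mathbf w^*$ denotes this fixed minimizer. All proofs are in the appendix.

## 3 Speculative SCOPE

### 3.1 Outer iterations

The owner of $f_j$ keeps a weight $\theta_j\in[0,1]$. The affine minorant $z(\mathbf w)=\sum_j\theta_jf_j(\mathbf w)$ of $Q_0$ plays the role of the full gradient in pSCOPE. The remainder $Q_0-z$ is again a sum of sparse hinges, because

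$$(f_j)_+-\theta_jf_j=((1-\theta_j)f_j)_++(-\theta_jf_j)_+.\tag{2}$$

**Algorithm 1: sSCOPE**

Initialize $\mathbf w_0=\mathbf 0$ and $\theta=\mathbf 0$. Let $T=\log_2(1/\epsilon_0)$ and $V_t=2^{-t-1}$. For $t=0,\ldots,T-1$:

1. Each worker sends its part of $z_t=\sum_j\theta_jf_j$ and a rounded value of its part of $Q_0(\mathbf w_t)$.
2. The master broadcasts $z_t$ and a number $c\in[Q_0(\mathbf w_t)-2V_t,\ Q_0(\mathbf w_t)-V_t]$.
3. Let $\ell_1,\ldots,\ell_N$ be the function $z_t-c$ together with the functions $(1-\theta_j)f_j$ and $-\theta_jf_j$.
4. Run Algorithm 2 on these functions with $V=2V_t$, using Algorithm 3 to simulate it. It returns a point $\mathbf u$ and a coefficient in $[0,1]$ for each $\ell_i$. Write $\alpha_j^+,\alpha_j^-$ for the coefficients of $(1-\theta_j)f_j$ and $-\theta_jf_j$.
5. Set $\mathbf w_{t+1}=\mathbf u$. Replace $\theta_j$ by $\theta_j+(1-\theta_j)\alpha_j^+-\theta_j\alpha_j^-$, rounded down to a multiple of $\epsilon_0/4$.

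Return $\mathbf w_T$, rescaled and clipped.

### 3.2 Inner iterations

The inner objective is $Q(\mathbf w)=\sum_{i=1}^N\ell_i(\mathbf w)_+$. Its slopes $\mathbf a_i=\nabla\ell_i$ satisfy $\|\mathbf a_i\|\le1/(2N)$. Set

$$\delta=\Lambda^{-4},\qquad\omega=\delta^3,\qquad\eta=\delta^9,\qquad M=\lceil\Lambda^{64}d/V\rceil.$$

Since $\epsilon_0\le V\le1$, a large $C_0$ ensures

$$e^\Lambda\ge2NM^3,\qquad e^{-\Lambda}M\le V,\qquad T\le\Lambda.\tag{3}$$

We use three scalar functions:

$$\chi(y)=e^{-\Lambda}+\begin{cases}e^y,&y\le0,\\1+y,&y\ge0,\end{cases}\qquad\psi(y)=\chi(y)-y\chi'(y),\qquad\varphi(x)=\int_0^x\arctan r\,dr.$$

Thus $\psi(y)=e^{-\Lambda}+(1-y)e^y$ for $y\le0$, and $\psi$ is constant for $y\ge0$. Treating $y\ge-\Lambda$ and $y<-\Lambda$ separately gives

$$\chi'\le\psi\le2,\qquad\psi\le2\Lambda(\chi'+e^{-\Lambda}).\tag{4}$$

The state consists of a point $\mathbf u$ and a strongly convex function $\Psi$. With $\mathbf H=\nabla^2\Psi(\mathbf u)$, define

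$$\sigma_i=\|\mathbf H^{-1/2}\mathbf a_i\|,\qquad y_i=\frac{\ell_i(\mathbf u)}{\omega\sigma_i},\qquad\alpha_i=\chi'(y_i),\qquad\rho_i=\sigma_i\psi(y_i).$$

Here $\alpha_i$ is the slope of hinge $i$ after smoothing at width $\omega\sigma_i$, and $\rho_i$ is its sampling *rate*. If $\mathbf a_i=\mathbf 0$, set $\rho_i=0$ and $\alpha_i=1\{\ell_i>0\}$. Such constant hinges contribute nothing to the gap defined in Section 4, and we omit them from the analysis.

**Algorithm 2: Inner process**

Initialize $\Psi(\mathbf w)=\frac12\|\mathbf w\|^2$ and $\mathbf u=\mathbf 0$. All random choices come from the shared string. For $m=0,\ldots,M-1$:

1. Draw $i_m$ uniformly from $\{1,\ldots,N\}$ and $\xi_m$ uniformly from $(0,1/N)$. If $\xi_m>\rho_{i_m}$, go to the next step $m$. Otherwise hinge $i=i_m$ *fires*.
2. Find $\mathbf u'$ such that $\nabla\Psi(\mathbf u')=\nabla\Psi(\mathbf u)-\eta(\alpha_i/\rho_i)\mathbf a_i$.
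3. With probability $\eta$, add $\varphi(\delta\,\mathbf a_i^T(\mathbf w-\mathbf u')/\sigma_i)$ to $\Psi(\mathbf w)$.
4. Set $\mathbf u=\mathbf u'$.

Return $(\mathbf u,\alpha)$ from the start of a uniformly random step.

We always have $\mathbf H\succeq\mathbf I$, so $\rho_i\le1/N$. Hence hinge $i$ fires with probability exactly $\rho_i$. The state is determined by the shared string and the hinges that fired, so it never has to be transmitted.

### 3.3 Speculation

Executing Algorithm 2 directly would cost a round for every firing. Instead, the machines send the hinges that might fire soon, and afterwards check how long this list was sufficient. Let $b=\lceil\sqrt d\rceil$, and write $\rho_i(m)$ for the rate at the start of step $m$. The master acts as a worker for its own hinges, including $z_t-c$.

**Algorithm 3: One stage, starting at step $m_0$**

1. Call a step $m\in[m_0,M)$ a *candidate* if $\xi_m\le2\rho_{i_m}(m_0)$. Each worker reports the first $b$ candidate steps that belong to its hinges. The master broadcasts $m_1$, the step after the $b$th candidate overall, or $M$ if there are fewer than $b$.
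2. The owners send the hinges of the candidates before $m_1$, and the master broadcasts them with their steps. The function $z_t-c$ is already public and is not sent again.
3. Every machine simulates steps $m_0,\ldots,m_1-1$, allowing only candidates to fire. Each worker reports the first $m\le m_1$, if any, at which one of its rates leaves $[\rho_i(m_0)/2,\ 2\rho_i(m_0)]$. The master broadcasts the minimum of these steps and $m_1$. The next stage starts there.

Each stage takes three rounds. We abort if an outer iteration uses more than $\Lambda^{64}\sqrt d$ stages.

## 4 Convergence of Speculative SCOPE

Define the unit vectors $\mathbf e_i=\mathbf H^{-1/2}\mathbf a_i/\sigma_i$, and let

$$\mathbf g=\sum_i\alpha_i\sigma_i\mathbf e_i,\qquad\mathbf B=\sum_i\rho_i\mathbf e_i\mathbf e_i^T,\qquad\Gamma=\|\mathbf g\|+\|\mathbf B\|_F.$$

The quantity $\Gamma$ measures the speed of the process in its own metric. It also bounds the total firing probability:

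$$S:=\sum_i\rho_i=\operatorname{tr}\mathbf B\le\sqrt d\,\Gamma.\tag{5}$$

This is the source of the factor $\sqrt d$.

We track a smoothed objective, a gap and a Bregman divergence:

$$J=\sum_i\omega\sigma_i\chi(y_i),\qquad\mathcal G=Q(\mathbf u)-\sum_i\alpha_i\ell_i(\mathbf w^*),$$

$$D=\Psi(\mathbf w^*)-\Psi(\mathbf u)-\nabla\Psi(\mathbf u)^T(\mathbf w^*-\mathbf u).$$

Both $J$ and $D$ are nonnegative. A subscript $m$ denotes the value at the start of step $m$, and $\mathbb E_m$ is expectation conditional on the earlier steps.

**Lemma 2.** $\mathbb E_mJ_{m+1}\le J_m-\delta^{14}\Gamma_m^2/8$.

**Lemma 3.** *If $Q(\mathbf w^*)\le V$, then*

$$\mathbb E_mD_{m+1}\le D_m+\eta\left[-\mathcal G_m+4\Lambda^{-3}(\mathcal G_m+3V)+S_m\right].$$

Lemma 2 says that fast motion must be paid for by a decrease of $J$. Lemma 3 says that $J$ is small on average. Together they bound the length of the whole trajectory.

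**Theorem 1.** *If $Q(\mathbf w^*)\le V$, then Algorithm 2 satisfies*

$$I:=\sum_{m<M}\mathbb E\Gamma_m\le2\Lambda^{61}\sqrt d,\qquad\frac1M\sum_{m<M}\mathbb E\mathcal G_m\le\frac V{\Lambda^2}.$$

The gap controls both the new point and the new minorant. This gives linear convergence of the outer loop.

**Lemma 4.** *Suppose $Q_0(\mathbf w_t)-z_t(\mathbf w^*)\le V_t$. Then $Q(\mathbf w^*)\le2V_t$. With probability at least $1-8/\Lambda^2$, the output of Algorithm 2 gives $Q_0(\mathbf w_{t+1})-z_{t+1}(\mathbf w^*)\le V_{t+1}$.*

## 5 Communication Cost

The speed $\Gamma$ controls the rate of every hinge, including the hinges that have never been transmitted.

**Lemma 5.** *For every $i$ and both signs,*

$$\mathbb E_m\left(\rho_i(m+1)/\rho_i(m)\right)^{\pm1/\delta}\le e^{2\Gamma_m}.$$

**Lemma 6.** *Repeating Algorithm 3 until step $M$ reproduces Algorithm 2 exactly. The expected number of stages is at most $5I+2$.*

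We can now state the main result.

**Theorem 2.** *Under Assumption 1, for every data partition, sSCOPE gives all machines an $\epsilon$-optimal solution of (1) with probability at least $9/10$. It uses*

- *$O(\Lambda^{65}\sqrt d)=\tilde O(\sqrt d)$ rounds;*
- *$O(\Lambda^{66}ds)=\tilde O(ds)$ bits sent and received by each worker;*
- *$\tilde O(d(p+s))$ bits in total, if each broadcast is counted once.*

## 6 Effect of Data Partition

In the metric of [1], the best partitions have local-global gap identically zero. This holds, for example, when the local losses differ by affine functions. Even then, each worker may have to send a full vector. The following is a standard information bound; see [17] for related results.

**Theorem 3.** *For all $p$ and $d$, there is a distribution on least squares problems with $s=1$, $n=pd$, $G=2$ and zero local-global gap with the following property. In any protocol that reaches accuracy $\epsilon<1/(8dp^2)$ with probability at least $2/3$, every worker sends at least $2d/3-1$ bits in expectation.*

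Hence, for polylogarithmic $s$ and this range of accuracy, the best and the worst partitions have the same worst-case bit complexity up to logarithmic factors. A good partition can still save rounds, as pSCOPE shows.

## 7 Application to Graph Data

An arc of a graph is an instance with two nonzero features.

**Corollary 1.** *Let the $n$ arcs of a directed graph on $d$ vertices be divided arbitrarily among the workers. Suppose that capacities, costs and public demands are integers of magnitude at most $U$. A minimum source–sink cut, or an exact minimum-cost flow for feasible demands, can be found with probability at least $2/3$ using $\tilde O(\sqrt d)$ rounds and $\tilde O(d)$ bits per worker. Here $\tilde O$ hides powers of $\log(2ndU)$, and each worker learns the flow on its own arcs.*

Maximum flow and maximum bipartite matching follow by the usual reductions.

## 8 Conclusion

For linear models on sparse data, the round count of interior point methods and a nearly linear communication volume can be achieved together, on every partition.

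The result is asymptotic. The logarithmic exponents are large, and we make no claim about practical speed. We do not prove that $\sqrt d$ rounds or the factor $s$ are necessary. For dense data and many workers with point-to-point links, the total in [8] can be smaller than ours.

## References

[1] S.-Y. Zhao, G.-D. Zhang, M.-W. Li, W.-J. Li. Proximal SCOPE for distributed sparse learning: Better data partition implies faster convergence rate. arXiv:1803.05621, 2018.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[3] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

[4] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. SODA, 2020.

[5] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS, 2022.

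[6] Y. Cheng, T. Jiang, P. Sawettamalya, H. Yu. On the communication complexity of maximum matching and negative-weight shortest paths. arXiv:2607.05751, 2026.

[7] Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.

[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[9] H. Gholizadeh, Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.

[10] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

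[14] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC, 2019.

[15] D. Štefankovič, S. Vempala, E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. JACM, 2009.

[16] N. Anari, C. Burgess, K. Tian, T.-D. Vuong. Quadratic speedups in parallel sampling from determinantal distributions. SPAA, 2023.

[17] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222, 2020.

[18] S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC, 2008.

## Appendix A: Preliminary

### A.1 Proof of Lemma 1

Interpolate each $h_i$ linearly on a uniform grid of mesh at most $\epsilon/(16G)$, and each $R_j$ on a grid of mesh at most $\epsilon/(16Gd)$. This changes $P$ by at most $\epsilon/8$ on $\mathcal W$.

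On a bounded interval, a convex piecewise linear function is a constant plus a sum of hinges. There is one hinge for each breakpoint, and one for the initial slope with its kink at an endpoint. We obtain polynomially many hinges with polynomially bounded coefficients. Round these coefficients to $O(\Lambda)$ bits, keeping zeros, so that the total error on $\mathcal W$ is at most $\epsilon/4$.

Let $G'$ be a known, polynomially bounded integer that exceeds the sum of the norms of all slopes. Add the $2d$ hinges $(G'(\pm w^{(j)}-1))_+$. They vanish on $\mathcal W$, and clipping a coordinate to $[-1,1]$ cannot increase the resulting sum. Thus the sum has a global minimizer in $\mathcal W$, and clipping an $\epsilon/2$-minimizer gives an $\epsilon$-optimal solution of (1).

Finally, divide the variable by a power of two in $[\sqrt d,2\sqrt d]$. Multiply the objective by an inverse polynomial power of two so that property 3 holds, and choose $\epsilon_0$ accordingly. $\square$

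## Appendix B: Convergence of Speculative SCOPE

### B.1 One inner step

In B.1–B.3 we condition on the current state and mark its next value by a prime. Put

$$\beta=\|\mathbf B\|_F,\qquad\Delta=\mathbf H^{1/2}(\mathbf u'-\mathbf u),\qquad\mathbf K=\mathbf H^{-1/2}\mathbf H'\mathbf H^{-1/2}-\mathbf I.$$

**Lemma 7.** *We always have $\|\Delta\|\le2\eta$ and $\|\mathbf K\|\le2\delta^2$. Moreover,*

$$\|\mathbb E\Delta+\eta\mathbf g\|=O(\eta^2\beta),\qquad\|\mathbb E\Delta\Delta^T\|_F=O(\eta^2\beta),$$

$$\|\mathbb E\mathbf K-\eta\delta^2\mathbf B\|_F=O(\eta\|\mathbf g\|+\eta^2\beta),\qquad\|\mathbb E\mathbf K^2\|_F=O(\eta\delta^4\beta).$$

*Proof.* Let $\mathbf v=(\alpha_i\sigma_i/\rho_i)\mathbf e_i$ if hinge $i$ fires, and $\mathbf v=\mathbf 0$ if none does. By (4),

$$\|\mathbf v\|\le1,\qquad\mathbb E\mathbf v=\mathbf g,\qquad\mathbb E\mathbf v\mathbf v^T\preceq\mathbf B.$$

Write $\Psi(\mathbf w)=\frac12\|\mathbf w\|^2+\sum_j\varphi(x_j+\mathbf c_j^T(\mathbf w-\mathbf u))$. Let $\mathbf U$ have rows $\mathbf c_j^T\mathbf H^{-1/2}/\sqrt{1+x_j^2}$. Since $\varphi''(x)=1/(1+x^2)$, we have $\mathbf U^T\mathbf U\preceq\mathbf I$.

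For a displacement $\Delta$, put $\zeta=\mathbf U\Delta$ and $\lambda_j=x_j/\sqrt{1+x_j^2}\in(-1,1)$. The Hessian of the $j$th term is multiplied by

$$1+k_j=(1+2\lambda_j\zeta_j+\zeta_j^2)^{-1}.$$

When $\|\Delta\|\le1/4$, this factor is at least $1/2$, and

$$k_j=-2\lambda_j\zeta_j+O(\zeta_j^2).\tag{6}$$

In the coordinates of $\Delta$, the directional derivative of $\Psi$ along a ray therefore increases by at least $\min(r,1/4)/2$ over distance $r$. The update changes the gradient by $-\eta\mathbf v$, so $\|\Delta\|\le2\eta$. Integrating the Hessian along the step gives

$$\Delta=-\eta\mathbf v-\mathbf U^T\mathbf r,\qquad r_j=O(\zeta_j^2).\tag{7}$$

Let $\mathbf C=\mathbb E\Delta\Delta^T$ and $q_j=\mathbb E\zeta_j^2$. The vector $\mathbf q$ is the diagonal of $\mathbf U\mathbf C\mathbf U^T$, so $\|\mathbf q\|\le\|\mathbf C\|_F$. Use tildes for an independent copy of the step. Since $\sum_j\zeta_j^2\tilde\zeta_j^2\le(2\eta)^4$,

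$$\|\mathbb E\mathbf r\mathbf r^T\|_F^2=\mathbb E(\mathbf r^T\tilde{\mathbf r})^2\le O(\eta^4)\,\mathbb E\sum_j\zeta_j^2\tilde\zeta_j^2=O(\eta^4)\|\mathbf q\|^2.$$

By (7), $\mathbf C\preceq2\eta^2\mathbf B+2\mathbf U^T\mathbb E[\mathbf r\mathbf r^T]\mathbf U$. The Frobenius norm is monotone on positive semidefinite matrices. Hence $\|\mathbf C\|_F\le2\eta^2\beta+O(\eta^2)\|\mathbf C\|_F$, which gives

$$\|\mathbf q\|\le\|\mathbf C\|_F\le4\eta^2\beta.$$

Also $\|\mathbb E\mathbf r\|=O(\|\mathbf q\|)$, so (7) gives the estimate for $\mathbb E\Delta$.

Next write $\mathbf K=\mathbf K_1+\mathbf K_2$. Here $\mathbf K_1=\mathbf U^T\operatorname{diag}(k_j)\mathbf U$. The matrix $\mathbf K_2$ equals $\delta^2\mathbf e_i\mathbf e_i^T$ if a term is added for hinge $i$, and is zero otherwise. Thus $\|\mathbf K\|\le O(\eta)+\delta^2\le2\delta^2$, and

$$\mathbb E\mathbf K_2=\eta\delta^2\mathbf B,\qquad\mathbb E\mathbf K_2^2=\eta\delta^4\mathbf B.$$

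By (6), $\|\mathbb E\mathbf K_1\|_F\le2\|\mathbb E\Delta\|+O(\|\mathbf q\|)$. Since $\mathbf U\mathbf U^T\preceq\mathbf I$, we have $\mathbf K_1^2\preceq\mathbf U^T\operatorname{diag}(k_j^2)\mathbf U$, so $\|\mathbb E\mathbf K_1^2\|_F=O(\|\mathbf q\|)$. The last two estimates follow, using $\mathbf K^2\preceq2\mathbf K_1^2+2\mathbf K_2^2$ and $\eta\le\delta^4$. $\square$

**Lemma 8.** *Let $|\nu|+|\tau|\le1/(20\Lambda)$ and $\bar y=(y+\nu)/(1+\tau)$. For $f\in\{\chi,\psi\}$,*

$$(1+\tau)f(\bar y)=f(y)+f'(y)\nu+(f(y)-yf'(y))\tau+O\big(\Lambda^3(\nu^2+\tau^2)\psi(y)\big).$$

*Moreover, $(1+|y|)|\psi'(y)|=O(\Lambda^3\psi(y))$.*

*Proof.* Both functions have Lipschitz derivatives, and $|f''(r)|\le(1+|r|)e^r1\{r<0\}$ almost everywhere. We have $\bar y-y=(\nu-y\tau)/(1+\tau)$, so

$$|\bar y-y|\le2(|\nu|+|\tau|)(1+|y|)\le(1+|y|)/(10\Lambda).$$

By Taylor's formula, it suffices to show $(1+|y|)^3e^r=O(\Lambda^3\psi(y))$ for every negative $r$ between $y$ and $\bar y$.

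- If $y>1$, there is no such $r$.
- If $-4\Lambda\le y\le1$, then $|r-y|\le1$, so $e^r\le e\,\psi(y)$.
- If $y<-4\Lambda$, then $r\le y/2$, so $(1+|y|)^3e^r=O(e^{y/4})=O(e^{-\Lambda})$.

Taking $r=y$ also proves the last claim, since $\psi'(y)=-ye^y1\{y<0\}$. $\square$

To apply Lemma 8, put $\nu_i=\mathbf e_i^T\Delta/\omega$ and $\tau_i=\sigma_i'/\sigma_i-1$. Then $y_i'=(y_i+\nu_i)/(1+\tau_i)$ and $(1+\tau_i)^2=\mathbf e_i^T(\mathbf I+\mathbf K)^{-1}\mathbf e_i$. Since $(\mathbf e_i^T\mathbf K\mathbf e_i)^2\le\mathbf e_i^T\mathbf K^2\mathbf e_i$,

$$\tau_i=-\tfrac12\mathbf e_i^T\mathbf K\mathbf e_i+O(\mathbf e_i^T\mathbf K^2\mathbf e_i),\qquad\tau_i^2=O(\mathbf e_i^T\mathbf K^2\mathbf e_i).\tag{8}$$

In particular, $|\nu_i|+|\tau_i|=O(\delta^2)$, so Lemma 8 applies.

### B.2 Proof of Lemma 2

Apply Lemma 8 with $f=\chi$, multiply by $\omega\sigma_i$, and sum over $i$. By (8),

$$J'-J\le\mathbf g^T\Delta-\frac\omega2\operatorname{tr}(\mathbf B\mathbf K)+O(\Lambda^3)\operatorname{tr}\big(\mathbf B(\omega^{-1}\Delta\Delta^T+\omega\mathbf K^2)\big).$$

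Take expectations. Lemma 7 and the Cauchy–Schwarz inequality for the Frobenius norm give

$$\mathbb EJ'-J\le\eta\left[-\|\mathbf g\|^2-\tfrac12\delta^5\beta^2+O(\delta^3\|\mathbf g\|\beta)+O(\Lambda^3\delta^6\beta^2)\right].$$

The mixed term is at most $\frac12\|\mathbf g\|^2+O(\delta^6\beta^2)$. Since $\Lambda^3\delta=1/\Lambda$ is small, the right side is at most

$$-\eta\left(\tfrac12\|\mathbf g\|^2+\tfrac14\delta^5\beta^2\right)\le-\delta^{14}\Gamma^2/8.\qquad\square$$

### B.3 Proof of Lemma 3

Write $\ell_i=\ell_i(\mathbf u)$ and $\ell_i^*=\ell_i(\mathbf w^*)$. If hinge $i$ fires, the three-point identity for Bregman divergences shows that moving to $\mathbf u'$ increases $D$ by at most

$$\eta\frac{\alpha_i}{\rho_i}\mathbf a_i^T(\mathbf w^*-\mathbf u')\le\eta\frac{\alpha_i}{\rho_i}(\ell_i^*-\ell_i)+2\eta^2.$$

An added term has value and gradient zero at $\mathbf u'$. Since $\varphi(x)\le2|x|$, it increases $D$ by at most $2\delta(|\ell_i^*-\ell_i|/\sigma_i+2\eta)$. Hence

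$$\frac{\mathbb ED'-D}\eta\le\sum_i\alpha_i(\ell_i^*-\ell_i)+2\delta\sum_i\psi(y_i)|\ell_i^*-\ell_i|+3\eta S.\tag{9}$$

If $\ell_i\ge0$, then $\alpha_i=1$. If $\ell_i<0$, then $\alpha_i|\ell_i|=\omega\sigma_i|y_i|e^{y_i}\le\omega\rho_i$. Therefore

$$\sum_i\alpha_i(\ell_i^*-\ell_i)\le-\mathcal G+\omega S,\qquad\sum_i\alpha_i|\ell_i|\le Q(\mathbf u)+\omega S.$$

The identity $|a|=2a_+-a$ gives $\sum_i\alpha_i|\ell_i^*|\le2V-\sum_i\alpha_i\ell_i^*$. Thus

$$\sum_i\alpha_i|\ell_i^*-\ell_i|\le\mathcal G+2V+\omega S.$$

Each step moves $\mathbf u$ by at most $2\eta$, because $\mathbf H\succeq\mathbf I$. So $\sum_i|\ell_i^*-\ell_i|\le\frac12\|\mathbf w^*-\mathbf u\|\le M$. By (3) and (4),

$$\sum_i\psi(y_i)|\ell_i^*-\ell_i|\le2\Lambda(\mathcal G+3V+\omega S).$$

Substitute these bounds into (9). The coefficient of $S$ is $\omega+4\Lambda\delta\omega+3\eta\le1$. $\square$

### B.4 Proof of Theorem 1

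Sum Lemma 3 over $m$. Using $D_0\le1/2$, $D_M\ge0$, (5) and $VM\ge\Lambda^{64}$, we get

$$\sum_{m<M}\mathbb E\mathcal G_m\le\eta^{-1}+24\Lambda^{-3}VM+2\sqrt d\,I\le25\Lambda^{-3}VM+2\sqrt d\,I.\tag{10}$$

Since $\chi=\psi+y\chi'$,

$$J=\omega S+\sum_i\alpha_i\ell_i(\mathbf u)\le S+Q(\mathbf u)\le S+\mathcal G+V.$$

Hence $\sum_{m<M}\mathbb EJ_m\le2VM+3\sqrt d\,I$.

Multiply Lemma 2 by $m+1$ and sum by parts. As $J_M\ge0$,

$$\frac{\delta^{14}}8\sum_{m<M}(m+1)\mathbb E\Gamma_m^2\le\sum_{m<M}(m+1)(\mathbb EJ_m-\mathbb EJ_{m+1})\le\sum_{m<M}\mathbb EJ_m.$$

By (3), $\sum_{m<M}1/(m+1)\le\Lambda$. The Cauchy–Schwarz inequality now yields

$$I^2\le8\Lambda^{57}(2VM+3\sqrt d\,I)\le\Lambda^{58}(\Lambda^{64}d+\sqrt d\,I).$$

Therefore $I\le(\Lambda^{61}+\Lambda^{58})\sqrt d\le2\Lambda^{61}\sqrt d$. Substituting into (10) bounds the average gap by $29V/\Lambda^3\le V/\Lambda^2$. $\square$

### B.5 Proof of Lemma 4

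The hypothesis gives $z_t(\mathbf w^*)\ge c$. By (2),

$$Q=(z_t-c)_++Q_0-z_t\ge Q_0-c,$$

with equality at $\mathbf w^*$. Thus $\mathbf w^*$ minimizes $Q$, and $Q(\mathbf w^*)\le Q_0(\mathbf w_t)-c\le2V_t$.

It follows that the output gap satisfies $\mathcal G\ge Q(\mathbf u)-Q(\mathbf w^*)\ge0$. By Theorem 1 and Markov's inequality, $\mathcal G\le V_t/4$ with probability at least $1-8/\Lambda^2$.

Let $\hat z$ be the new minorant before rounding. Then $\hat z-c$ is the sum $\sum_i\alpha_i\ell_i$ with the coefficient of $z_t-c$ raised to one. Since $z_t(\mathbf w^*)-c\ge0$,

$$Q_0(\mathbf u)-\hat z(\mathbf w^*)\le Q(\mathbf u)-\sum_i\alpha_i\ell_i(\mathbf w^*)=\mathcal G.$$

Rounding changes $\hat z(\mathbf w^*)$ by at most $(\epsilon_0/4)\sum_j|f_j(\mathbf w^*)|\le V_t/4$. The total is at most $V_t/2=V_{t+1}$. $\square$

## Appendix C: Communication Cost

### C.1 Proof of Lemma 5

Let $X=\log(\rho_i'/\rho_i)$. Lemma 8 with $f=\psi$ gives

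$$X=A_1\nu_i+A_2\tau_i+O\big(\Lambda^6(\nu_i^2+\tau_i^2)\big),$$

where $A_1,A_2=O(\Lambda^3)$ depend only on the current state. In particular,

$$|X|=O\big(\Lambda^3(|\nu_i|+|\tau_i|)\big)=O(\Lambda^3\delta^2)\le\delta.$$

By Lemma 7 and (8),

$$|\mathbb E\nu_i|+|\mathbb E\tau_i|=O(\delta^6\Gamma),\qquad\mathbb E(\nu_i^2+\tau_i^2)=O(\delta^{12}\Gamma).$$

Hence $|\mathbb EX|\le\delta\Gamma$ and $\mathbb EX^2\le\delta^2\Gamma$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we obtain $\mathbb Ee^{\pm X/\delta}\le1+2\Gamma\le e^{2\Gamma}$. $\square$

### C.2 Proof of Lemma 6

While all rates are at most twice their values at $m_0$, only candidates can fire. By induction on $m$, the simulated state equals the true state up to and including the first $m$ at which a rate leaves its interval. This proves exactness.

Each stage advances by at least one step. Every stage except possibly the last ends for one of two reasons.

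*The stage processes $b$ candidates.* The start $m_0$ of the stage containing step $m$ is determined by the steps before $m$. Conditional on those steps, $m$ is a candidate with probability at most $2\sum_i\rho_i(m_0)\le4S_m$. By (5), the expected number of processed candidates is at most $4\sqrt d\,I$. So there are at most $4I$ such stages in expectation.

*A rate leaves its interval.* Fix $i$ and $m'<m''\le M$. Iterating Lemma 5 and applying Markov's inequality shows that

$$\frac1\delta\left|\log\frac{\rho_i(m'')}{\rho_i(m')}\right|\le\Lambda+2\sum_{m=m'}^{m''-1}\Gamma_m$$

except with probability $2e^{-\Lambda}$. By (3), this holds for all $i,m',m''$ simultaneously, except with probability $1/M$.

On that event, each stage of the second kind has $\sum\Gamma_m\ge(\Lambda^4\log2-\Lambda)/2\ge1$. The stages are disjoint, and there are never more than $M$ of them. Thus the expected number of this kind is at most $I+1$.

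Adding the last stage gives $5I+2$. $\square$

### C.3 Proof of Theorem 2

Initially $Q_0(\mathbf w_0)-z_0(\mathbf w^*)=Q_0(\mathbf 0)\le V_0$. Suppose this invariant holds at iteration $t$. By Theorem 1 and Lemma 6, the probability of aborting is at most $11/\Lambda^3$. By Lemma 4, the invariant fails at $t+1$ with probability at most $8/\Lambda^2$.

There are at most $\Lambda$ iterations, so the total failure probability is below $1/10$. Since $z_T\le Q_0$, success gives $Q_0(\mathbf w_T)-Q_0(\mathbf w^*)\le\epsilon_0$. Lemma 1 then gives the required accuracy.

It remains to count bits. The coefficients of $z_t$, and of each worker's part of it, are dyadic numbers of $O(\Lambda)$ bits. Since $\|\mathbf w_t\|\le e^\Lambda$, the parts of $Q_0(\mathbf w_t)$ need $O(\Lambda)$ bits at precision $V_t/(4p)$, and so does $c$. Steps 1 and 2 of Algorithm 1 therefore cost $O(d\Lambda)$ bits per worker in each outer iteration.

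There are at most $\Lambda^{65}\sqrt d$ stages in all. In each stage, a worker sends $O(b)$ step numbers of $O(\Lambda)$ bits. At most $b$ hinges are sent and broadcast, each with $O(s\Lambda)$ bits. Multiplying gives all three bounds. $\square$

## Appendix D: Effect of Data Partition

### D.1 Proof of Theorem 3

Give each worker $k$ the $d$ coordinate vectors as instances, with an independent uniform label vector $\mathbf y_k\in\{0,1\}^d$. Take $R=0$. The local loss is $\|\mathbf w-\mathbf y_k\|^2/(2d)$. These losses differ by affine functions, so the local-global gap is zero.

The minimizer is the mean $\bar{\mathbf y}$, and the error of $\mathbf w$ is $\|\mathbf w-\bar{\mathbf y}\|^2/(2d)$. An error below $1/(8dp^2)$ therefore determines $\sum_k\mathbf y_k$ by rounding.

Fix $k$, and condition on the randomness and on the other workers' data. The bits sent by worker $k$ then form a prefix-free code from which $\mathbf y_k$ is recovered with probability at least $2/3$. By Fano's inequality, their conditional entropy is at least $2d/3-1$. The same bound holds for their expected length. $\square$

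## Appendix E: Application to Graph Data

### E.1 Proof of Corollary 1

*Minimum cut.* Let $u_e$ be the capacity of arc $e$. Fix the source coordinate at 1 and the sink coordinate at 0. Minimize

$$\sum_eu_e\big(w^{(\mathrm{tail}(e))}-w^{(\mathrm{head}(e))}\big)_+$$

over the other coordinates in $[0,1]$. After rescaling, this is problem (1) with $s\le2$. Its value is the average, over $r\in(0,1)$, of the capacity of the cut $\{j:w^{(j)}>r\}$. Capacities are integers, so at accuracy $1/2$ one of these at most $d$ cuts is optimal. One more round evaluates them all.

*Minimum-cost flow.* We first make the optimum unique by random perturbation, as in [18]. Multiply each cost by $10n^2U^2+1$, and add an independent uniform integer from $\{1,\ldots,10nU\}$. Call the result $\bar c_e$. An integral optimal flow for $\bar{\mathbf c}$ is optimal for the original costs.

With the other costs fixed, the optimal value is a concave piecewise linear function of $\bar c_e$ with integer slopes in $[0,U]$. It has at most $U$ breakpoints, and away from them all optimal flows agree on $e$. Hence, with probability at least $9/10$, there is a unique optimal flow $\mathbf f^*$.

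Put $\mu=1/(2nU^3)$. Let $\mathbf f^\mu$ minimize $\bar{\mathbf c}^T\mathbf f+\frac\mu2\|\mathbf f\|^2$ over feasible flows. Then $\bar{\mathbf c}^T(\mathbf f^\mu-\mathbf f^*)\le1/(4U)$. Every other vertex of the flow polytope is integral and costs at least one more than $\mathbf f^*$. Writing $\mathbf f^\mu$ as a convex combination of vertices gives $\|\mathbf f^\mu-\mathbf f^*\|_\infty\le1/4$.

Let $\mathbf x_e$ be the incidence vector of $e$, and write the demand constraints as $\sum_ef_e\mathbf x_e=\mathbf b$. The dual of the regularized problem minimizes

$$P(\mathbf w)=\sum_eh_e(\mathbf x_e^T\mathbf w)-\mathbf b^T\mathbf w,\qquad h_e(y)=\max_{0\le f\le u_e}\left\{(y-\bar c_e)f-\tfrac\mu2f^2\right\}.$$

Shortest-path distances in the residual graph of $\mathbf f^\mu$, under the marginal costs, give a polynomially bounded minimizer $\mathbf w^\mu$. It satisfies $h_e'(\mathbf x_e^T\mathbf w^\mu)=f_e^\mu$. After rescaling, Theorem 2 therefore applies with $s=2$.

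Each $h_e$ is convex and $1/\mu$-smooth, and $\nabla P(\mathbf w^\mu)=\mathbf 0$. Hence

$$P(\mathbf w)-P(\mathbf w^\mu)\ge\frac\mu2\sum_e\big(h_e'(\mathbf x_e^T\mathbf w)-f_e^\mu\big)^2.$$

At accuracy $\mu/50$, each $h_e'(\mathbf x_e^T\mathbf w)$ is within $1/5+1/4<1/2$ of $f_e^*$. The owner of $e$ recovers $f_e^*$ by rounding. $\square$
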